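\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Tight Reward Guarantees for IDEA and Its Gramian Reweighting in a Unit-Sphere Bandit driven by a Contractive Linear Gaussian System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gornet, Mo, and Sinopoli proposed two methods, Kalman-UCB and IDEA, for a linear bandit whose parameter is the state of a known Linear Gaussian Dynamical System (LGDS). This paper determines what fraction of the optimal long-run reward they guarantee, and how far reweighting can improve IDEA. The actions form the whole unit sphere, the state is stationary, and the state matrix has operator norm at most $\rho\in[1/2,1)$. Let $H=1/(1-\rho^2)$. Kalman-UCB can earn nothing, whereas the worst-case fraction earned by IDEA is $\Theta(H^{-1/2})$. IDEA's bonus measures the decrease of a weighted trace of the error covariance. We construct an environment of dimension $O(H)$ showing that no weight chosen from the state matrix in a coordinate-free way guarantees more than $O(H^{-1/6})$, even with a time-varying multiplier. We then prove that the observability Gramian, used as the weight on alternate rounds, guarantees $\Omega(H^{-1/6})$. All constants are independent of the dimension and the noise statistics, and the benchmark is the optimal adaptive policy.
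\end{abstract}

\begin{IEEEkeywords}
Restless linear bandits, Kalman filters, approximation ratio, observability Gramian, sensor scheduling
\end{IEEEkeywords}

\section{Introduction}

In a linear bandit \cite{lattimore}, a learner repeatedly picks a vector and receives a noisy inner product of that vector with a hidden parameter. If the parameter is the state of a Linear Gaussian Dynamical System (LGDS), each action is also a measurement for a Kalman filter. Since the state keeps moving, information expires and the learner can never stop exploring.

Gornet, Mo, and Sinopoli \cite{gms} approach this problem by adding a perturbation to the predicted reward. Their Kalman filter Upper Confidence Bound (Kalman-UCB) adds the standard deviation of the action's prediction error. Their Information filter Directed Exploration for Action-selection (IDEA) adds the square root of the amount by which the action lowers the next mean squared state prediction error. They argue that IDEA is better suited to large action spaces, and they report simulations in its favor. Their regret bounds do not separate the two methods. The upper bound in \cite[Theorem 4]{gms} holds for every perturbation and charges twice the norm of the state prediction error in each round. In high dimension, this can exceed the entire reward of a learner who sees the state.

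We instead compare a method's long-run reward with that of the best policy having the same feedback. Throughout, the action set is the unit sphere, the state is stationary, and the state matrix $\Gamma$ has operator norm at most $\rho\in[1/2,1)$. We call $H=1/(1-\rho^2)$ the memory. Our results are the following.
\begin{itemize}
\item Kalman-UCB earns zero reward in a two-dimensional environment whose optimal reward is positive (Theorem \ref{thm:ucb}).
\item IDEA always earns an $\Omega(H^{-1/2})$ fraction of the optimal reward. This order is tight in dimension two (Theorem \ref{thm:idea}).
\item Suppose that IDEA measures the error with any other quadratic weight, chosen from $\Gamma$ in a coordinate-free way, and rescales its perturbation from round to round. Its fraction is still $O(H^{-1/6})$ in an environment of dimension $2\lceil H\rceil+4$ (Theorem \ref{thm:limit}).
\item The observability Gramian of $\Gamma$, used as the weight on alternate rounds, always earns an $\Omega(H^{-1/6})$ fraction (Theorem \ref{thm:gramian}). Hence $1/6$ is the exact exponent for this class of methods.
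\item For the associated sensor scheduling problem, the greedy Gramian schedule achieves a $\Theta(H^{-1/3})$ fraction of the optimal variance reduction in the worst case (Corollary \ref{cor:sensor}).
\end{itemize}

Section \ref{sec:problem} defines the environment and the methods. Section \ref{sec:existing} analyzes Kalman-UCB and IDEA. Section \ref{sec:limit} constructs the environment that limits reweighting, and Section \ref{sec:gramian} proves the matching guarantee. Section \ref{sec:discussion} treats sensor scheduling and the role of the assumptions, and Section \ref{sec:conclusion} concludes.

\subsection{Works Related to the Guarantees}

The closest work is \cite{gms}, from which we take the environment, both methods, and the idea of valuing an action by its effect on the state prediction. The same authors analyze the unperturbed method in \cite{kode}. Neither paper gives a multiplicative guarantee against the optimal policy. Guha, Munagala, and Shi \cite{guha} prove guarantees of that kind for classes of restless bandits with independent Markov arms. Here, all actions are coupled through one state.

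Adding a one-step value of information to the predicted reward is the principle of the knowledge gradient \cite{frazier,ryzhov}. Liu, Van Roy, and Xu \cite{liu} argue that information should be valued by how long it stays useful, and the Gramian weight is a quadratic version of that idea. Maynard-Zhang et al.\ \cite{maynard} weight covariance reductions by a Lyapunov recursion in scalar linear-quadratic control with bilinear observations. They show that probing can beat certainty equivalence by an amount linear in the horizon.

In sensor scheduling, Jawaid and Smith \cite{jawaid} show that the usual error criteria lack diminishing returns. Ye et al.\ \cite{ye} show that greedy selection from a finite set of sensors can be arbitrarily poor. The guarantees of Chamon, Pappas, and Ribeiro \cite{chamon} and of Kohara et al.\ \cite{kohara} concern a fixed set of sensors and depend on the noise covariances. Ours depend on $H$ alone. Our main example uses a suppressor variable, a known obstacle to greedy regression \cite{das}. The new points are the exact loss that this effect can cause under contractive dynamics, and the proof that nothing causes a larger one.

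\smallskip
\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. The coordinate vectors are $e_1,e_2,\dots$.

\section{Problem Formulation}\label{sec:problem}

For $t=1,2,\dots$, the learner picks $a_t$ and observes the reward $X_t$ of the known system
\begin{equation}\label{eq:lgds}
\begin{cases}
z_{t+1}=\Gamma z_t+\xi_t, & \xi_t\sim\mathcal N(0,Q),\\
X_t=\langle a_t,z_t\rangle+\eta_t, & \eta_t\sim\mathcal N(0,\sigma^2).
\end{cases}
\end{equation}
Here $z_t\in\R^d$ and $\sigma>0$. The initial state and all noise terms are independent.

\begin{assumption}\label{as:sphere}
Every unit vector in $\R^d$ is an action, and there are no other actions.
\end{assumption}

This is the action set from which IDEA is derived in \cite[Theorem 5]{gms}.

\begin{assumption}\label{as:system}
We have $0<\|\Gamma\|\le\rho$ with $\rho\in[1/2,1)$, and $(\Gamma,Q^{1/2})$ is controllable. The initial state is $z_1\sim\mathcal N(0,Z)$, where $Z=\Gamma Z\Gamma^\top+Q$.
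\end{assumption}

An \emph{environment} is a system \eqref{eq:lgds} satisfying both assumptions. Dividing the state and the rewards by $\sigma$ changes none of the methods or ratios below, so we set $\sigma=1$. The long-run reward of a policy and the optimal long-run reward are
\begin{align*}
J&\triangleq\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\E X_t,\\
J^*&\triangleq\sup_{\text{policies}}\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E X_t.
\end{align*}
The supremum includes all history-dependent and randomized policies.

\begin{remark}
The regret of \cite{gms} equals $n\E\|z_1\|-\sum_{t\le n}\E X_t$, and uniformly random actions have expected reward zero. Thus $J/J^*$ is the share of a random agent's avoidable regret that the policy removes. This ratio stays informative in high dimension. For $Z=I$ and $d\gg H$, every policy has regret close to $n\sqrt d$, since its expected reward per round is at most $\sqrt H$ in absolute value.
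\end{remark}

\subsection{Prediction: Kalman Filter}

Let $\mathcal F_{t-1}$ be the information available when $a_t$ is chosen, including any randomization. Given $\mathcal F_{t-1}$, the state $z_t$ is Gaussian with mean $m_t$ and covariance $P_t$. Define
\begin{equation*}
k(a\mid P)\triangleq\frac{Pa}{\sqrt{a^\top Pa+1}},\qquad k_t\triangleq k(a_t\mid P_t).
\end{equation*}
Starting from $m_1=0$ and $P_1=Z$, the Kalman filter is
\begin{equation}\label{eq:kf}
\begin{cases}
m_{t+1}=\Gamma(m_t+k_t\omega_t),\\
P_{t+1}=\Gamma(P_t-k_tk_t^\top)\Gamma^\top+Q.
\end{cases}
\end{equation}
The innovation $\omega_t=(X_t-\langle a_t,m_t\rangle)/\sqrt{a_t^\top P_ta_t+1}$ is standard normal and independent of $\mathcal F_{t-1}$. The matrices $P_t$ depend on the history only through the actions. They satisfy $k_tk_t^\top\preceq P_t$ and $Q\preceq P_t\preceq Z$. With $\Delta_t\triangleq Z-P_t$, iterating \eqref{eq:kf} gives
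\begin{equation}\label{eq:delta}
\begin{aligned}
m_t&=\sum_{s<t}\Gamma^{t-s}k_s\omega_s,\\
\Delta_t&=\sum_{s<t}(\Gamma^{t-s}k_s)(\Gamma^{t-s}k_s)^\top.
\end{aligned}
\end{equation}
In particular, $\E[m_tm_t^\top]=\E\Delta_t$, and so
\begin{equation}\label{eq:reward}
\E X_t=\E\langle a_t,m_t\rangle\le\sqrt{\E\tr\Delta_t}.
\end{equation}

The observability Gramian of the pair $(\Gamma,\Gamma)$ is
\begin{equation*}
W\triangleq\sum_{j\ge1}(\Gamma^j)^\top\Gamma^j\preceq H\,\Gamma^\top\Gamma .
\end{equation*}
By \eqref{eq:delta}, $\|k_t\|_W^2$ is the total variance that round $t$ removes from all later predictions. Since $\|k_t\|^2\le\|Z\|$,
\begin{equation}\label{eq:boundary}
0\le\sum_{t=1}^n\left(\|k_t\|_W^2-\tr\Delta_t\right)\le H^2\|Z\|.
\end{equation}
Define the optimal variance reduction as
\begin{equation*}
G^*\triangleq\limsup_{n\to\infty}\ \max_{a_1,\dots,a_n}\frac1n\sum_{t=1}^n\|k_t\|_W^2.
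\end{equation*}
Every realization of an adaptive policy is one of the sequences in this maximum. Therefore \eqref{eq:reward}, \eqref{eq:boundary}, and Jensen's inequality give
\begin{equation}\label{eq:JG}
J^*\le\sqrt{G^*}.
\end{equation}

\subsection{Action Selection: Weighted Perturbations}

Kalman-UCB maximizes $\langle a,m_t\rangle+c\sqrt{a^\top P_ta}$ for a constant $c>0$. Given a nonzero matrix $M\succeq0$, we define \emph{weighted IDEA} by
\begin{equation}\label{eq:rule}
a_t\in\underset{\|a\|=1}{\arg\max}\ \langle a,m_t\rangle+\kappa_t\|k(a\mid P_t)\|_M .
\end{equation}
The multipliers satisfy $\kappa_1>0$ and $\kappa_t\ge0$. They may depend on the environment and on the history. The quantity $\|k(a\mid P)\|_M^2$ is the decrease in $\tr(MP)$ caused by measuring along $a$. IDEA is the case $M=\Gamma^\top\Gamma$ and $\kappa_t\equiv1$. All results hold for every measurable way of breaking ties.

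For the weight under discussion, write
\begin{equation*}
r_t=\langle a_t,m_t\rangle,\quad b_t=\|k_t\|_M,\quad b_t^*=\max_a\|k(a\mid P_t)\|_M .
\end{equation*}
The perturbation is even in $a$. Comparing $a_t$ with $-a_t$, with the direction of $m_t$, and with a suitably signed maximizer of the perturbation gives
\begin{equation}\label{eq:basic}
r_t\ge0,\qquad r_t+\kappa_tb_t\ge\max\{\|m_t\|,\kappa_tb_t^*\}.
\end{equation}

\section{Perspective 1: Worst Case of Kalman-UCB and IDEA}\label{sec:existing}

We first show that Kalman-UCB has no positive guarantee. We then give a condition that confines weighted IDEA to a subspace, and we determine the order of IDEA's guarantee.

\subsection{Unpredictable Uncertainty: Kalman-UCB}

\begin{theorem}\label{thm:ucb}
There is an environment with $d=2$ and $\|\Gamma\|=1/2$ in which $J^*>0$, but Kalman-UCB has $J=0$ for every $c>0$.
\end{theorem}

\begin{proof}
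Take $\Gamma=\diag(0,1/2)$ and $Q=\diag(2,3/4)$, so that $Z=\diag(2,1)$. If $(m_t,P_t)=(0,Z)$, Kalman-UCB plays $\pm e_1$. Then $\Gamma k_t=0$, and the filter stays at $(0,Z)$. Hence $J=0$. Playing $e_2$ with the sign of $\langle e_2,m_t\rangle$ has positive long-run reward.
\end{proof}

\subsection{A Decoy Subspace}

\begin{lemma}\label{lem:trap}
Let $\Gamma$ have spectral radius below one, and let $z_1\sim\mathcal N(0,Z)$. Suppose that $\Gamma$, $Q$, and $M$ are block diagonal for an orthogonal decomposition $\R^d=\mathcal D\oplus\mathcal T$ with $\dim\mathcal D\in\{1,2\}$. On $\mathcal D$, let $\Gamma$ be $\theta\in(0,1)$ times an orthogonal matrix, and let
\begin{equation*}
M=wI,\qquad Q=\Big(p-\frac{\theta^2p}{1+p}\Big)I,\qquad w,p>0 .
\end{equation*}
Assume that every unit vector $v\in\mathcal T$ satisfies
\begin{equation}\label{eq:trap}
\|k(v\mid Z)\|_M^2<\frac{wp^2}{1+p}.
\end{equation}
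Then weighted IDEA almost surely plays only in $\mathcal D$. Moreover,
\begin{equation}\label{eq:trapbound}
\tr\Delta_t\le\min\{2\zeta,(h-1)\zeta^2\},
\end{equation}
where $h=1/(1-\theta^2)$ and $\zeta=\min\{hp,\,p+hp^2\}$. The same holds for the schedule that maximizes $\|k(a\mid P_t)\|_M$ alone.
\end{lemma}

\begin{proof}
On $\mathcal D$, the matrix $Z$ is the scalar $p(1+hp)/(1+p)$, which lies in $[p,\zeta]$. We show by induction that $m_t\in\mathcal D$, and that $P_t$ is block diagonal with $P_t=Z$ on $\mathcal T$ and $P_t\succeq pI$ on $\mathcal D$.

For a unit vector $u\in\mathcal D$, we have $\|P_tu\|\ge u^\top P_tu\ge p$. Hence $\|k(u\mid P_t)\|_M^2\ge wp^2/(1+p)$. Write an action as $a=u\cos\phi+v\sin\phi$, with unit vectors $u\in\mathcal D$ and $v\in\mathcal T$. Then $\|k(a\mid P_t)\|_M^2$ is a convex combination of its values at $u$ and $v$, with coefficients proportional to
\begin{equation*}
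(u^\top P_tu+1)\cos^2\phi\quad\text{and}\quad(v^\top Zv+1)\sin^2\phi .
\end{equation*}
If $\sin\phi\ne0$, then by \eqref{eq:trap} one of $\pm u$ has a strictly larger perturbation than $a$ and no smaller predicted reward. Thus $a_t\in\mathcal D$ when $\kappa_t>0$, and also when the predicted reward is ignored. If $\kappa_t=0$, then $t\ge2$ and $\Gamma k_{t-1}\ne0$. In that case $m_t\ne0$ almost surely, and $a_t=m_t/\|m_t\|\in\mathcal D$.

The measurement therefore affects only the block $\mathcal D$. On that block,
\begin{equation*}
P_t-k_tk_t^\top=(P_t^{-1}+a_ta_t^\top)^{-1}\succeq\frac{p}{1+p}I .
\end{equation*}
This gives $P_{t+1}\succeq pI$ on $\mathcal D$ and completes the induction. Finally, $\Delta_t$ is supported on $\mathcal D$, where $\Delta_t\preceq\zeta I$. Also $\|k_s\|\le\zeta$ in \eqref{eq:delta}. These two facts give \eqref{eq:trapbound}.
\end{proof}

\subsection{One-Step Information: IDEA}

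\begin{theorem}\label{thm:idea}
In every environment, IDEA satisfies
\begin{equation*}
J\ge\frac{J^*}{120\sqrt H}.
\end{equation*}
For every $\rho\in[1/2,1)$, there is an environment with $d=2$ in which $J\le30J^*/\sqrt H$ for IDEA, even with arbitrary multipliers as in \eqref{eq:rule}.
\end{theorem}

\begin{proof}
Let $\beta=\max_a\|\Gamma k(a\mid Z)\|$ and $\mu=\|\Gamma Z\Gamma^\top\|>0$. Let $u$ be a top unit eigenvector of $\Gamma Z\Gamma^\top$. Taking $a$ parallel to $\Gamma^\top u$, whose norm is at most one, shows that
\begin{equation}\label{eq:beta}
\beta\ge\mu/\sqrt{\mu+1}.
\end{equation}

\emph{Step 1: the optimal reward.} Consider any $P$ with $Q\preceq P\preceq Z$. If $\mu\ge1$, then $\|\Gamma k(a\mid P)\|\le\sqrt\mu\le\sqrt2\beta$. If $\mu<1$, then $\|Z-P\|\le\mu\le\sqrt2\beta$, and
\begin{equation*}
\|\Gamma Pa\|\le\beta\sqrt{a^\top Za+1}+\mu\le2\sqrt2\,\beta\sqrt{a^\top Pa+1}.
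\end{equation*}
Thus $\|\Gamma k_t\|\le3\beta$ under every policy. By \eqref{eq:JG}, $J^*\le3\beta\sqrt H$.

\emph{Step 2: the perturbation and the prediction cannot both be small.} Choose unit vectors $a,v$ with $v^\top\Gamma Za=\beta c$, where $c=\sqrt{a^\top Za+1}$. Put $U=v^\top\Gamma m_t$ and $V=a^\top m_t/c$. Since $Z=\E P_t+\E[m_tm_t^\top]$ and $P_t\preceq Z$,
\begin{equation*}
\beta\le\E b_t^*+\E[UV].
\end{equation*}
We have $m_1=0$, and $m_t=\E[\Gamma z_{t-1}\mid\mathcal F_{t-1}]$ for $t\ge2$. Thus $U$ and $V$ are conditional expectations of centered Gaussian variables with variances at most $\mu$ and $\mu/(\mu+1)$. A standard normal variable has third absolute moment below two. The inequalities of Jensen and H\"older, together with \eqref{eq:beta}, give
\begin{equation*}
\E[|U|V^2]\le2\sqrt\mu\,\frac{\mu}{\mu+1}\le2\beta .
\end{equation*}
By Cauchy--Schwarz, $\E[UV]\le\sqrt{2\beta\,\E\|m_t\|}\le\beta/2+\E\|m_t\|$. Using \eqref{eq:basic}, we obtain
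\begin{equation}\label{eq:step2}
\beta\le2\E b_t^*+2\E\|m_t\|\le4\E b_t^*+2\E r_t .
\end{equation}

\emph{Step 3: a large perturbation produces reward.} Let $\chi$ be the indicator of $|\omega_t|>1$. By \eqref{eq:basic},
\begin{equation*}
r_{t+1}\ge\chi\left(\|\Gamma m_t+\Gamma k_t\omega_t\|-b_{t+1}^*\right).
\end{equation*}
The number $b_{t+1}^*$ is determined before $\omega_t$ is observed. We have $\E[\chi|\omega_t|]\ge0.48$ and $\E\chi\le0.32$. The symmetry of $\omega_t$ and the inequality $\|x+y\|+\|x-y\|\ge2\|y\|$ therefore yield
\begin{align*}
\E r_{t+1}&\ge0.48\,\E b_t-0.32\,\E b_{t+1}^*\\
&\ge0.48\,(\E b_t^*-\E r_t)-0.32\,\E b_{t+1}^* .
\end{align*}
All these expectations are bounded in $t$. Summing gives $\sum_{t\le n}\E b_t^*\le9.25\sum_{t\le n}\E r_t+O(1)$. Then \eqref{eq:step2} gives $\beta\le39J$, and Step 1 proves the first claim.

\emph{Step 4: the example.} Take $\Gamma=\diag(1/2,\rho)$ and a diagonal $Q$ with $Q_{22}=H^{-2}$, so that $Z_{22}=1/H$. Choose $Q_{11}$ as in Lemma \ref{lem:trap}, with $\mathcal D=\R e_1$, $w=1/4$, and $p=5/H$. Condition \eqref{eq:trap} holds because
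\begin{equation*}
\|\Gamma k(e_2\mid Z)\|^2\le\frac1{H^2}<\frac{25}{24H^2}\le\frac{wp^2}{1+p}.
\end{equation*}
Here $h=4/3$, so \eqref{eq:trapbound} and \eqref{eq:reward} give $J\le4/H$.

Now play $e_2$ with the sign of $\langle e_2,m_t\rangle$. This prediction is centered Gaussian. Its variance increases to a limit $\delta$ satisfying
\begin{equation*}
\delta=\rho^2H\frac{P^2}{1+P},\qquad P=\frac1H-\delta .
\end{equation*}
Either $\delta\ge1/(2H)$ or $P\in[1/(2H),1]$. In both cases $\delta\ge1/(32H)$. Hence $J^*\ge\sqrt{2\delta/\pi}\ge0.14/\sqrt H$, which proves the second claim.
\end{proof}

Theorems \ref{thm:ucb} and \ref{thm:idea} confirm, in a worst-case sense, the advantage that \cite{gms} anticipated for IDEA. Its guarantee does not deteriorate with the dimension. In the example, it loses reward because it values lasting and short-lived information alike. Changing the weight is the natural remedy.

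\section{Perspective 2: Difficulty of Choosing a Weight}\label{sec:limit}

A choice of weight $M(\Gamma)$ is \emph{coordinate-free} if $M(O\Gamma O^\top)=OM(\Gamma)O^\top$ for every orthogonal $O$. Examples are IDEA's weight, every finite-horizon or discounted version of $W$, and all powers of these matrices. Such a weight commutes with every orthogonal matrix that commutes with $\Gamma$. This is the only property that we need.

\begin{theorem}\label{thm:limit}
For every $\rho\in[1/2,1)$, there is a normal matrix $\Gamma$ of size $2\lceil H\rceil+4$ with $\|\Gamma\|=\rho$ and the following property. Let $M\succeq0$ be nonzero and commute with every orthogonal matrix that commutes with $\Gamma$. Then there is $Q\succ0$ such that weighted IDEA, with any multipliers as in \eqref{eq:rule}, satisfies
\begin{equation*}
J\le150H^{1/6},\qquad\text{whereas}\qquad J^*\ge H^{1/3}/20 .
\end{equation*}
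In particular, $J/J^*\le3000H^{-1/6}$.
\end{theorem}

\begin{proof}
Let $N=H^{1/3}$ and $\ell=\lceil H\rceil$, and let $S$ be the cyclic shift on $\R^\ell$. Set
\begin{equation*}
\Gamma_0=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}\oplus\rho S,\qquad\Gamma=\Gamma_0\oplus\Gamma_0 .
\end{equation*}
We call the two blocks of $\Gamma_0$ fast and slow.

\emph{Step 1: the form of $M$.} Split each fast block into its two eigenlines. Split each slow block into the lines and rotation planes of the real Fourier basis. Three kinds of orthogonal maps commute with $\Gamma$: negating one of these subspaces, rotating one of the planes, and exchanging the two copies of $\Gamma_0$. Hence $M$ acts as a scalar on each subspace, with the same scalars in both copies. Let $w_f$ and $w_s$ be the largest scalars in the fast and slow blocks, and let
\begin{equation*}
\Lambda=\max\{w_fN,\ w_s/N^2\}>0 .
\end{equation*}

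\emph{Step 2: a masked signal in the first copy.} Let the state $(x_t,y_t,v_t)\in\R\times\R\times\R^\ell$ of the first copy follow
\begin{equation}\label{eq:mask}
\begin{cases}
x_{t+1}=\frac12y_t+\sqrt N\,\epsilon_t',\\
y_{t+1}=\frac12x_t+\epsilon_t,\\
v_{t+1}=\rho Sv_t+N^{-1/2}\epsilon_te_1,
\end{cases}
\end{equation}
where all $\epsilon_t,\epsilon_t'$ are independent standard normal variables. In stationarity, $x_t$ and $y_t$ are uncorrelated, with variances $\frac{16}{15}(N+\frac14)$ and $\frac{16}{15}(1+\frac N4)$. The covariance of $v_t$ is diagonal with entries at most $N^{-1}/(1-\rho^{2\ell})$, and $\rho^{2\ell}\le1/e$. The cross covariance is a series whose term of index $j\ge0$ has norm at most $2^{-j}N^{-1/2}$. The fast, slow, and cross blocks of $Z$ therefore satisfy
\begin{equation*}
\tfrac N4I\preceq Z_f\preceq2NI,\quad\|Z_s\|\le\tfrac2N,\quad\|Z_{sf}\|\le\tfrac2{\sqrt N}.
\end{equation*}
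Let $a=(a_f,a_s)$ lie in the first copy, with $\|a\|\le1$, and put $c^2=a^\top Za+1$. Then
\begin{equation*}
\tfrac N4\|a_f\|^2\le a_f^\top Z_fa_f\le2a^\top Za+2a_s^\top Z_sa_s\le4c^2 .
\end{equation*}
The slow part of $k(a\mid Z)$ thus has norm
\begin{equation*}
\|Z_{sf}a_f+Z_sa_s\|/c\le8/N+2/N .
\end{equation*}
Its fast part has squared norm at most $\|Z_f\|\le2N$. Consequently,
\begin{equation}\label{eq:targetindex}
\|k(a\mid Z)\|_M^2\le2w_fN+100w_s/N^2\le102\Lambda .
\end{equation}

\emph{Step 3: a decoy in the second copy.} If $\Lambda=w_fN$, let $\mathcal D$ be a fast line of weight $w_f$ in the second copy, and put $p=104N$. Otherwise, let $\mathcal D$ be a slow line or plane of weight $w_s$ in the second copy, and put $p=104/N$. Give $\mathcal D$ independent process noise as in Lemma \ref{lem:trap}. For now, give the rest of the second copy no noise.

In both cases $wp^2/(1+p)\ge103\Lambda$, so \eqref{eq:targetindex} implies \eqref{eq:trap} on $\mathcal T=\mathcal D^\perp$. In the first case $\zeta\le4p/3\le139N$. In the second, $\zeta\le p+Hp^2\le10920N$. Lemma \ref{lem:trap} and \eqref{eq:reward} give
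\begin{equation}\label{eq:decoy}
\tr\Delta_t\le150^2N,\qquad J\le150\sqrt N .
\end{equation}

\emph{Step 4: a better policy.} At each round $t\equiv1\pmod3$, measure $x_t$. In the next round, measure $y_{t+1}$. These rounds have expected reward zero. The differences
\begin{equation*}
o_t=X_{t+1}-\tfrac12X_t=\epsilon_t+\eta_{t+1}-\tfrac12\eta_t
\end{equation*}
are independent and have variance $9/4$. At each round $t'\equiv0\pmod3$, play the direction of
\begin{equation*}
g_{t'}=\frac4{9\sqrt N}\sum_{t<t',\ t\equiv1\ (\mathrm{mod}\ 3)}o_t\,(\rho S)^{t'-t-1}e_1
\end{equation*}
in the slow block of the first copy. This vector is the conditional mean of $v_{t'}$ given the differences, so the expected reward is $\E\|g_{t'}\|$. Moreover,
\begin{equation*}
\lim_{t'\to\infty}\E\|g_{t'}\|^2=\frac4{9N}\,\frac{\rho^2}{1-\rho^6}\ge\frac{H}{27N}=\frac{N^2}{27}.
\end{equation*}
A centered Gaussian vector $g$ satisfies $(\E\|g\|)^2\ge\frac2\pi\E\|g\|^2$. To see this, diagonalize its covariance and use concavity of the square root. The long-run reward of this policy is therefore at least $\frac N3\sqrt{2/(27\pi)}>N/20$.

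Finally, add $\delta I$ to $Q$ on $\mathcal T$, so that $Q\succ0$. For small $\delta>0$, the strict inequality \eqref{eq:trap} persists by compactness, and so does \eqref{eq:decoy}. Keep the same formula for $g_{t'}$ in terms of the observed differences. The limiting Gaussian pair $(g,v)$ changes by $\sqrt\delta$ times an independent Gaussian pair. By dominated convergence, $\frac13\E\langle g/\|g\|,v\rangle$ stays above $N/20$ for small $\delta$.
\end{proof}

In \eqref{eq:mask}, the signal $\epsilon_t$ is stored for about $H$ rounds, but too faintly to be read well from the slow block. It also appears in $y_{t+1}$, where $x_t$ masks it. Two consecutive measurements remove the mask, although neither looks better than the decoy by itself.

\section{Weighting by the Observability Gramian}\label{sec:gramian}

We now show that Theorem \ref{thm:limit} is tight. Algorithm \ref{alg:gramian} is weighted IDEA with the coordinate-free weight $W$. Its only additional computation is one Lyapunov equation.

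\begin{algorithm}[!t]
\caption{Gramian IDEA}\label{alg:gramian}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\Gamma$, $Q$ (in units where $\sigma=1$)
\STATE Solve $W=\Gamma^\top(I+W)\Gamma$, and set $m_1=0$, $P_1=Z$
\FOR{$t=1,2,\dots$}
\STATE Set $\kappa_t=1$ if $t$ is odd, and $\kappa_t=0$ if $t$ is even
\STATE Play $a_t\in\arg\max_{\|a\|=1}\langle a,m_t\rangle+\kappa_t\|k(a\mid P_t)\|_W$
\STATE Observe $X_t$, and compute $m_{t+1},P_{t+1}$ by \eqref{eq:kf}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:gramian}
In every environment, Gramian IDEA satisfies
\begin{equation*}
J\ge\frac{J^*}{2\cdot10^4\,H^{1/6}}.
\end{equation*}
\end{theorem}

For $\gamma>0$, call round $t$ of an action sequence \emph{$\gamma$-quiet} if
\begin{equation*}
\tr\Delta_t\le\gamma\quad\text{and}\quad\max_a\|k(a\mid P_t)\|_W^2\le\gamma .
\end{equation*}
In such a round the learner knows little, and no single measurement would teach it much. We first prove that if one sequence is often quiet, then no sequence learns much more. We then prove that Gramian IDEA is often quiet whenever its reward is small.

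\subsection{Quiet Rounds Bound Every Schedule}

\begin{lemma}\label{lem:quiet}
Suppose that, for arbitrarily large $T$, some action sequence has at least $T/3$ rounds $t\le T$ that are $\gamma$-quiet. Then
\begin{equation*}
G^*\le1000\,\gamma H^{1/3}.
\end{equation*}
\end{lemma}

\begin{proof}
We split the variance reduction of a competing sequence by time scale. At each scale we prove two bounds. One counts measurements, and the other uses the measurement noise to limit the cancellation between them.

\emph{Step 1: consequences of one quiet round.} Since $\|\Gamma^jx\|$ is nonincreasing in $j$, every integer $L\ge1$ satisfies
\begin{equation}\label{eq:spaced}
\sum_{i\ge1}\|\Gamma^{iL}x\|^2\le\|x\|_W^2/L .
\end{equation}
Let round $t$ be quiet. By homogeneity,
\begin{equation}\label{eq:quiet}
\|P_tv\|_W^2\le\gamma(v^\top P_tv+1)\quad\text{whenever }\|v\|\le1 .
\end{equation}
Let $\lambda$ be the top eigenvalue of $\Gamma^LP_t(\Gamma^L)^\top$, with unit eigenvector $u$. Take $v=(\Gamma^L)^\top u$. Then \eqref{eq:spaced} and \eqref{eq:quiet} give $\lambda^2\le\gamma(\lambda+1)/L$. Therefore
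\begin{equation*}
\lambda\le\lambda_L\triangleq\gamma/L+\sqrt{\gamma/L}.
\end{equation*}
Since $Z=P_t+\Delta_t$, every orthogonal projector $\Pi$ satisfies
\begin{equation}\label{eq:proj}
\tr\big(\Pi\,\Gamma^LZ(\Gamma^L)^\top\big)\le\lambda_L\operatorname{rank}\Pi+\gamma .
\end{equation}
In particular, $\|\Gamma Z\Gamma^\top\|\le\bar\mu\triangleq2\gamma+\sqrt\gamma$.

\emph{Step 2: time scales.} Let $L$ range over the powers of two in $[1,H]$, and let $n$ be a multiple of the largest one. Such $n$ suffice in the definition of $G^*$. Fix deterministic actions $a_1',\dots,a_n'$, with gains $k_s'$, rewards $X_s'$, and innovations $\omega_s'$.

For $1\le i\le n/L$, let $I_i=\{(i-1)L+1,\dots,iL\}$ and $t_i=(i+1)L$. Let $B_i$ be the $d\times L$ matrix with columns $\Gamma^{t_i-s}k_s'$ for $s\in I_i$. Define
\begin{equation*}
G_L\triangleq\frac Ln\sum_i\|B_i\|_F^2\ \ge\ \frac Ln\sum_{s=1}^n\|\Gamma^{2L-1}k_s'\|^2 .
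\end{equation*}
In $\|x\|_W^2=\sum_{j\ge1}\|\Gamma^jx\|^2$, the terms with $2L-1\le j\le4L-2$ sum to at most $2L\|\Gamma^{2L-1}x\|^2$. For the largest $L$, the same bound covers all $j\ge2L-1$, because $H\le2L$. Hence
\begin{equation}\label{eq:scales}
\frac1n\sum_{s=1}^n\|k_s'\|_W^2\le2\sum_LG_L .
\end{equation}

Fix $L$, and put $\tau=L\lambda_L=\gamma+\sqrt{\gamma L}$. Apply \eqref{eq:delta} and the inequality $\Delta_t+k_tk_t^\top\preceq Z$ to the competing sequence at $t=iL$. This shows that $B_iB_i^\top\preceq\Gamma^LZ(\Gamma^L)^\top$. Using \eqref{eq:proj} on the range of $B_i$ gives the first bound,
\begin{equation}\label{eq:first}
G_L\le\tau+\gamma .
\end{equation}

\emph{Step 3: an estimator of small operator norm.} By \eqref{eq:proj}, the sum $\Sigma$ of the eigenvalues of $B_iB_i^\top$ above $2\lambda_L$ satisfies $\Sigma\le\Sigma/2+\gamma$. Let $\Pi_i$ project onto the remaining eigenspaces, and define
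\begin{equation*}
Y_i=\Pi_iB_i(\omega_s')_{s\in I_i},\qquad V=\sum_i\E\|Y_i\|^2 .
\end{equation*}
Since $\Sigma\le2\gamma$,
\begin{equation}\label{eq:GV}
G_L\le2\gamma+LV/n .
\end{equation}
The $Y_i$ are independent, so their concatenation $Y$ has $\Cov(Y)\preceq2\lambda_LI$. Innovations are linear in the current and earlier rewards. Thus $Y_i=\sum_{s\le iL}f_{is}X_s'$ for deterministic vectors $f_{is}$, which we abbreviate as $Y=FX'$. All sums over $(i,s)$ below are restricted to $s\le iL$. The measurement noise gives $\Cov(X')\succeq I$, and hence
\begin{equation}\label{eq:F}
\|F\|^2\le2\lambda_L .
\end{equation}
For $t\ge s$, we have $\E[z_t\omega_s']=\Gamma^{t-s}k_s'$ and $\E[z_tX_s']=\Gamma^{t-s}Za_s'$. Computing $\sum_i\E\langle Y_i,z_{t_i}\rangle$ in these two ways gives
\begin{equation}\label{eq:V}
V=\sum_{s=1}^n\phi_s,\qquad\phi_s\triangleq\sum_if_{is}^\top\Gamma^{t_i-s}Za_s' .
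\end{equation}

We also need a weighted bound on $F$. Extend the stationary state back to $z_0$. Write $X_s'=\varepsilon_s+o_s$, where $o_s=\langle a_s',\Gamma z_{s-1}\rangle$ and $\varepsilon_s=\langle a_s',\xi_{s-1}\rangle+\eta_s$. The $\varepsilon_s$ are mutually independent, and $\Var(o_s)\le\bar\mu$. By \eqref{eq:F},
\begin{align*}
\sum_{i,s}\|f_{is}\|^2\Var(\varepsilon_s)&=\E\|Y-Fo\|^2\le2V+4\lambda_Ln\bar\mu,\\
\sum_{i,s}\|f_{is}\|^2\Var(o_s)&\le2\lambda_Ln\bar\mu .
\end{align*}
Adding these inequalities yields
\begin{equation}\label{eq:weighted}
\sum_{i,s}\|f_{is}\|^2(a_s'^\top Za_s'+1)\le2V+6\lambda_Ln\bar\mu .
\end{equation}

\emph{Step 4: comparison with the quiet sequence.} Suppose that $V>0$, since otherwise \eqref{eq:GV} already implies \eqref{eq:second} below. Take a sequence as in the hypothesis, with quiet set $\mathcal Q\subseteq\{1,\dots,T\}$. Let $m_t,P_t,\Delta_t$ describe the filter when this fixed sequence is played.

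For $0\le j<T$, let $\mathcal E_j=\{1\le s\le n:s+j\in\mathcal Q\}$. Each $s$ belongs to between $|\mathcal Q|-n$ and $|\mathcal Q|$ of these sets. By \eqref{eq:V}, the average of $\sum_{s\in\mathcal E_j}\phi_s$ over $j$ is at least $V/3-\frac nT\sum_s|\phi_s|$. For large $T$, we can therefore fix $j$ and $\mathcal E=\mathcal E_j$ with
\begin{equation*}
V/4\le\sum_{s\in\mathcal E}\phi_s=A_P+A_\Delta .
\end{equation*}
Here $A_P$ and $A_\Delta$ are the two sums obtained by substituting $Z=P_{s+j}+\Delta_{s+j}$ in $\phi_s$.

For fixed $s$, the successive lags $t_i-s$ are at least $L,2L,\dots$. For $s\in\mathcal E$, inequalities \eqref{eq:spaced} and \eqref{eq:quiet} thus give
\begin{equation*}
\sum_i\|\Gamma^{t_i-s}P_{s+j}a_s'\|^2\le\frac\gamma L(a_s'^\top Za_s'+1).
\end{equation*}
By Cauchy--Schwarz and \eqref{eq:weighted},
\begin{equation}\label{eq:AP}
A_P\le\sqrt{\gamma n/L}\,\sqrt{2V+6\lambda_Ln\bar\mu}.
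\end{equation}

To bound $A_\Delta$, let $s_i$ be the largest element of $\mathcal E$ not exceeding $iL$. Put $U_i=\Gamma^{t_i-s_i}m_{s_i+j}$, or $U_i=0$ if there is no such element. Put $c_s=\langle a_s',m_{s+j}\rangle$ for $s\in\mathcal E$, and $c_s=0$ otherwise. Quietness gives $\E\|U_i\|^2\le\gamma$ and $\E c_s^2\le\gamma$. For $s\in\mathcal E$ with $s\le iL$, equation \eqref{eq:delta} gives $\E[U_ic_s]=\Gamma^{t_i-s}\Delta_{s+j}a_s'$. Hence, by \eqref{eq:F},
\begin{equation}\label{eq:AD}
A_\Delta=\E\langle U,Fc\rangle\le\sqrt{\gamma n/L}\,\sqrt{2\lambda_L}\,\sqrt{\gamma n}.
\end{equation}

Let $\nu=LV/n$. Multiplying \eqref{eq:AP} and \eqref{eq:AD} by $L/n$ gives
\begin{align*}
\nu/4&\le\sqrt{\gamma(2\nu+6\tau\bar\mu)}+\gamma\sqrt{2\tau}\\
&\overset{(a)}{\le}\nu/8+4\gamma+(\sqrt6+1)\sqrt{\gamma\tau\bar\mu},
\end{align*}
where $(a)$ uses $\sqrt{2\gamma\nu}\le\nu/8+4\gamma$ and $2\gamma\le\bar\mu$. With \eqref{eq:GV}, this is the second bound,
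\begin{equation}\label{eq:second}
G_L\le34\gamma+28\sqrt{\gamma\tau\bar\mu}.
\end{equation}

\emph{Step 5: combining the bounds.} If $\gamma\ge L^{1/3}$, then \eqref{eq:first} gives $G_L\le3\gamma L^{1/3}$. If $\gamma<L^{1/3}$, then
\begin{equation*}
\tau\bar\mu=\gamma(\sqrt\gamma+\sqrt L)(2\sqrt\gamma+1)\le6\gamma L^{2/3},
\end{equation*}
and \eqref{eq:second} gives $G_L\le103\gamma L^{1/3}$. Summing the geometric series in \eqref{eq:scales} gives
\begin{equation*}
G^*\le\frac{206}{1-2^{-1/3}}\,\gamma H^{1/3}\le1000\,\gamma H^{1/3}.\qedhere
\end{equation*}
\end{proof}

At the longest time scale, the two bounds meet when $\gamma$ has order $H^{1/3}$. This is the variance of the mask in \eqref{eq:mask}.

\subsection{Small Reward Forces Quiet Rounds}

The reward controls first moments of $m_t$, while quietness concerns variances. Under an adaptive policy, $m_t$ need not be Gaussian. The next lemma therefore bounds only how often the variances are large. Its first part is a form of Burkholder's weak-type inequality for the square function \cite{burkholder}, and its second part uses a standard interval counting argument.

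\begin{lemma}\label{lem:weak}
Fix any policy and any $\lambda>0$. Then
\begin{equation}\label{eq:weak}
\E\min\{1,\tr\Delta_t/\lambda^2\}\le2\,\E\|m_t\|/\lambda .
\end{equation}
If $\mathcal B$ is the set of odd $s\le T$ with $\|k_s\|_W>\lambda$, then every realization satisfies
\begin{equation}\label{eq:count}
|\mathcal B|\le4\sum_{t\le T,\ t\text{ even}}\min\{1,\tr\Delta_t/\lambda^2\}+2H^2 .
\end{equation}
\end{lemma}

\begin{proof}
By inserting independent Brownian bridges, regard the $\omega_s$ as the unit increments of a Brownian motion. Fix $t$. By \eqref{eq:delta}, $m_t$ is the final value of a continuous martingale started at zero. Its total quadratic variation, summed over coordinates, is $\tr\Delta_t$.

Stop this martingale if its norm reaches $\lambda$, and call the final stopped value $m^\circ$. Then $\|m^\circ\|\le\lambda$ and $\E\|m^\circ\|\le\E\|m_t\|$. The level $\lambda$ is thus reached with probability at most $\E\|m_t\|/\lambda$. When it is not reached, $\tr\Delta_t$ equals the stopped quadratic variation. The latter has expectation $\E\|m^\circ\|^2\le\lambda\E\|m_t\|$. Adding the two cases proves \eqref{eq:weak}.

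For $s\in\mathcal B$, the numbers $\|\Gamma^{t-s}k_s\|^2$, indexed by even $t>s$, are nonincreasing. Their sum is at least $\|k_s\|_W^2/2>\lambda^2/2$. Normalize them to a probability vector $q_s$, and put $\psi=\sum_{s\in\mathcal B}q_s$. Then
\begin{equation*}
\sum_t\psi(t)=|\mathcal B|,\qquad\tr\Delta_t\ge\lambda^2\psi(t)/2 .
\end{equation*}

We claim that $\sum_t\psi(t)^2\le4|\mathcal B|$. Each $q_s$ is a mixture of uniform distributions on initial segments of the even rounds after $s$. By convexity, it suffices to treat the case where each $q_s$ is uniform on such a segment, of length $\ell_s$. For fixed $s$, fewer than $2\ell_s$ indices $s'$ have both $\ell_{s'}\le\ell_s$ and a segment meeting that of $s$. Each of them has $\langle q_s,q_{s'}\rangle\le1/\ell_s$. Counting each pair in both orders proves the claim.

Since $\min\{1,x/2\}\ge x/2-x^2/16$, it follows that $\sum_t\min\{1,\psi(t)/2\}\ge|\mathcal B|/4$. Finally, $q_s(t)\le\rho^{2(t-s-1)}$ gives $\sum_{t>T}\psi(t)\le H^2$. This proves \eqref{eq:count}.
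\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gramian}]
By \eqref{eq:basic}, $r_t\ge0$ in every round and $r_t=\|m_t\|$ in even rounds. Fix $\lambda>250J$, and let $R=\lambda^{-1}\sum_{t\le T}\E r_t$. For arbitrarily large $T$, we have $R\le T/250$. For odd $t$ with $3\le t\le T$, consider four conditions:
\begin{align*}
&\text{(i) }b_t\le\lambda, &&\text{(ii) }r_t\le\lambda,\\
&\text{(iii) }\tr\Delta_{t-1}\le\lambda^2, &&\text{(iv) }\|\Gamma k_{t-1}\|\le2\lambda .
\end{align*}
If all four hold, then $b_t^*\le2\lambda$ by \eqref{eq:basic}. Also,
\begin{equation*}
\tr\Delta_t\le\tr\Delta_{t-1}+\|\Gamma k_{t-1}\|^2\le5\lambda^2 .
\end{equation*}
Round $t$ is then $5\lambda^2$-quiet.

We now bound the expected number of failures of each condition. Lemma \ref{lem:weak} gives at most $8R+2H^2$ for (i) and at most $2R$ for (iii). Markov's inequality gives at most $R$ for (ii).

Suppose that (iv) fails. Given $\mathcal F_{t-2}$, the component of $m_t$ along $\Gamma k_{t-1}$ is Gaussian with standard deviation above $2\lambda$. Whatever its mean, $\|m_t\|>2\lambda$ then has conditional probability at least $0.3$. By \eqref{eq:basic}, this event forces (i) or (ii) to fail. Hence (iv) fails at most $(9R+2H^2)/0.3$ times in expectation.

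The expected number of quiet rounds is therefore at least $T/2-41R-O(1)$, where the last term does not depend on $T$. Since $41/250<1/6$, this exceeds $T/3$ for arbitrarily large $T$. For each such $T$, some realized action sequence has at least $T/3$ quiet rounds. Quietness depends only on the actions, so Lemma \ref{lem:quiet} applies. Together with \eqref{eq:JG}, it gives
\begin{equation*}
J^*\le\sqrt{5000}\,\lambda H^{1/6}.
\end{equation*}
Letting $\lambda$ decrease to $250J$ completes the proof.
\end{proof}

\section{Discussion on Sensor Scheduling and the Assumptions}\label{sec:discussion}

\subsection{Performance of Greedy Sensor Scheduling}

Dropping the predicted reward from \eqref{eq:rule} gives the greedy sensor schedule $a_t\in\arg\max_a\|k(a\mid P_t)\|_M$. We measure it by the variance reduction $G=\liminf_n\frac1n\sum_{t\le n}\tr(Z-P_t)$.

\begin{corollary}\label{cor:sensor}
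In every environment, the greedy schedule with $M=W$ has $G\ge G^*/(3000H^{1/3})$. For every $\rho\in[1/2,1)$ and every coordinate-free choice of nonzero weight, some environment has $G\le3000^2H^{-1/3}G^*$.
\end{corollary}

\begin{proof}
For $M=W$, we have $b_t^*=\|k_t\|_W$. By \eqref{eq:boundary}, the averages of $\tr\Delta_t$ and $(b_t^*)^2$ tend to $G$ along a common subsequence of horizons. Fix $\gamma>3G$. By Markov's inequality, at least a third of the rounds are $\gamma$-quiet for all large horizons in this subsequence. Lemma \ref{lem:quiet} gives the first claim. In the environment of Theorem \ref{thm:limit}, inequality \eqref{eq:decoy} gives $G\le150^2N$, while \eqref{eq:JG} gives $G^*\ge N^2/400$.
\end{proof}

\subsection{Scope of the Results}

The operator norm in Theorem \ref{thm:idea} cannot be replaced by the spectral radius. Fix $\epsilon\in(0,1)$. On $\mathcal T=\R^3$, take
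\begin{equation*}
\Gamma e_1=\epsilon e_2,\quad\Gamma e_2=e_3/\epsilon,\quad\Gamma e_3=0,\quad Q=e_1e_1^\top .
\end{equation*}
On this block, $Z=\diag(1,\epsilon^2,1)$ and $\|\Gamma k(a\mid Z)\|\le\epsilon$. Add a decoy line with $\theta=1/2$ and $p=5\epsilon$. The spectral radius is $1/2$, and Lemma \ref{lem:trap} gives $J\le4\epsilon$ for IDEA. However, measuring $e_1$ and playing $\pm e_3$ two rounds later earns a positive reward that does not depend on $\epsilon$.

Our guarantees use the whole sphere, so they do not cover the finite action sets simulated in \cite{gms}. Theorem \ref{thm:limit} allows the scalar multipliers to depend on $Q$ and on time, but not the matrix $M$. Theorem \ref{thm:gramian} uses the unperturbed rounds, and we do not know whether a constant multiplier gives the same order. The numerical constants have not been optimized. The bounds identify the exponents, and they should not be used to rank IDEA and Gramian IDEA at moderate $H$.

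\section{Conclusion}\label{sec:conclusion}

For a stationary contractive LGDS with actions on the unit sphere, we determined the worst-case fraction of the optimal reward earned by three methods. It is zero for Kalman-UCB, of order $H^{-1/2}$ for IDEA, and of order $H^{-1/6}$ for Gramian IDEA. No coordinate-free weight chosen from the state matrix improves the last exponent. The obstacle is a pair of measurements that is worth far more than either measurement alone, and Lemma \ref{lem:quiet} shows that longer combinations cannot increase the order of the loss.

\end{document}
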